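# CONSTRAINED MARKOV DECISION PROCESSES WITH TOTAL COST CRITERIA: A SHORT PROOF BY DETERMINANTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider constrained Markov decision processes with total cost criteria, a countable state space, compact action sets and continuous data. The process is either transient with nonnegative costs, or contracting with costs bounded by a multiple of the weight function. Altman's theorem states that stationary policies and mixtures of deterministic stationary policies are both dominating, that each class contains an optimal policy when the problem is feasible, and that the problem is equivalent to a linear program. We give a short, self-contained proof. The cost of a stationary policy is written as an increasing limit of ratios of determinants, and this one formula gives both the existence of an optimum and the mixture.

**Keywords:** Constrained Markov decision processes, total cost, occupation measure, mixed policies, linear programming, determinants.

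## 1 Introduction

In a constrained Markov decision process (MDP), one expected cost is minimized subject to bounds on several others. The treatment of such problems through occupation measures goes back to Derman [6] and Kallenberg [11] for finite models, and to Borkar [5] for countable ones. Altman [1] developed it for the total cost criterion with unbounded costs. His main result [1, Theorems 7.1, 8.1 and 8.2] covers transient MDPs with nonnegative costs, and contracting MDPs. We prove it under the same hypotheses, as Theorems 6.1 and 7.1 below.

The argument in [1] establishes continuity properties separately for the two types of MDP, on Markov policies and on their mixtures. It reaches deterministic policies through splitting at a state and the Krein–Milman theorem. For the dominance of mixed policies in the transient case it refers to a separate report. A Lagrangian treatment is given in [2, 3].

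Later work allows more general state spaces. Dufour, Horiguchi and Piunovskiy [8] obtain optimal stationary policies for nonnegative costs without transience. Feinberg and Rothblum [10] and Dufour and Prieto-Rumeau [9] study finite mixtures in absorbing models. Piunovskiy and Zhang [14] obtain optimal finite mixtures when every policy with an infinite occupation measure has some infinite cost, a condition that a transient MDP need not satisfy. These results on mixtures rest on the convex geometry of the set of occupation measures.

Our proof has three steps. First, every solution of the flow equations lies above the occupation measure of a stationary policy. This short step is classical and is the same as in [1]. Second, we discount and restrict to finitely many states, so that the cost of a stationary policy becomes a ratio of determinants. Continuity is then evident, and linearity of the determinant in each row gives an explicit mixture of deterministic policies. A monotone limit returns to the original model. Third, in a contracting MDP we add to the costs a function whose total is the same for all policies. This makes the costs nonnegative, so no second analysis is needed.

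The proof needs no extreme points, splitting, separation theorem or dynamic programming, and no topology on occupation measures or nonstationary policies. Apart from basic integration and linear algebra, it uses only that countable products of compact metric spaces, and the spaces of probability measures on them, are compact and metrizable.

Two of the devices come from elsewhere. The multilinearity of the determinants in Cramer's rule was used for discounted stochastic games with finitely many states by Attia and Oliu-Barton [4, Lemma 3.2], and determinant weights appear in the interpolation formula of Müller and Montúfar [12]. The change of costs in the third step is potential-based shaping [13]. Our contribution is to combine them with a monotone truncation so as to obtain the whole countable-state theorem.

Section 8, which the main proof does not use, recovers the description of the sets of occupation measures in [1, Theorems 5.1 and 5.2]. One inclusion asserted there for transient MDPs is false, and we give a counterexample. The main theorem is not affected.

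## 2 The model

We fix the initial distribution and omit it from the notation. In [1], costs accrue until a given, possibly empty, set of states is reached. We delete that set and regard entering it as stopping. The model then consists of:

- a countable state space $\mathbf X$ (called $\mathbf X'$ in [1]) and a probability distribution $\beta$ on it;
- nonempty compact metric action sets $\mathsf A(x)$, with $\mathcal K=\{(x,a):x\in\mathbf X,\ a\in\mathsf A(x)\}$;
- transition probabilities $\mathcal P_{xay}$ with $\sum_y\mathcal P_{xay}\le1$, the missing mass being the probability of stopping;
- immediate costs $c,d^1,\dots,d^K:\mathcal K\to\mathbb R$.

A function on $\mathcal K$ is called continuous if it is continuous in $a$ for each $x$. We assume that the costs are continuous, and that $a\mapsto(\mathcal P_{xay})_y$ is continuous in $\ell^1$. We write $\langle r,\rho\rangle$ for the integral of a function $r$ with respect to a measure $\rho$. For a measure $\rho$ on $\mathcal K$, put
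$$\bar\rho(x)=\rho(x,\mathsf A(x)),\qquad (\rho\mathcal P)(x)=\int_{\mathcal K}\mathcal P_{\kappa x}\,\rho(d\kappa).$$

Let $U$ be the class of randomized history-dependent policies and $U_M$ the class of Markov policies. With $M_1$ denoting the Borel probability measures under weak convergence, the stationary policies and the deterministic stationary policies form the compact metrizable spaces
$$U_S=\prod_x M_1(\mathsf A(x)),\qquad U_D=\prod_x\mathsf A(x)\subset U_S .$$
For $w\in U_S$ and continuous $r$, define the matrix $P(w)$ and the column vector $r(w)$ by
$$P_{xy}(w)=\int\mathcal P_{xay}\,w_x(da),\qquad r_x(w)=\int r(x,a)\,w_x(da).$$
Each entry is continuous in $w$.

A mixed policy draws a policy at random at the start and then follows it. We denote by $\mathcal U$ the class of mixed policies $\hat q$ that draw from some $q\in M_1(U_D)$. The word "policy" includes mixed policies.

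Let $p^u_t$ be the subprobability law of the state and action at time $t$ under the policy $u$. Then
$$\bar p^u_1=\beta,\qquad \bar p^u_{t+1}=p^u_t\mathcal P. \tag{1}$$
Define a Markov policy $v$ by $v_t(\cdot|x)=p^u_t(x,\cdot)/\bar p^u_t(x)$, arbitrarily where the denominator vanishes. Induction on (1) gives $p^v_t=p^u_t$ for all $t$, as observed by Derman and Strauch [7]. Admitting mixed policies therefore changes neither the control problem nor the definitions in Section 3.

The total costs are $C(u)=\sum_{t\ge1}\langle c,p^u_t\rangle$ and $D^k(u)=\sum_{t\ge1}\langle d^k,p^u_t\rangle$. Given real numbers $V_1,\dots,V_K$, the control problem is

**COP:** minimize $C(u)$ subject to $D^k(u)\le V_k$, $k=1,\dots,K$.

Costs may equal $+\infty$, and the value of an infeasible problem is $+\infty$.

**Definition 2.1** *(Dominating policies)*
A class of policies is *dominating* if, for every policy $u$, it contains a policy $u'$ with $C(u')\le C(u)$ and $D^k(u')\le D^k(u)$ for all $k$.

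## 3 Transient, absorbing and contracting MDPs

**Definition 3.1** *(Transient and absorbing MDPs)*
The MDP is *transient* if $\sum_t\bar p^u_t(x)<\infty$ for every policy $u$ and state $x$. It is *absorbing* if $\sum_t p^u_t(\mathcal K)<\infty$ for every policy $u$.

**Definition 3.2** *(Contracting MDPs)*
The MDP is *contracting* if there are $\mu:\mathbf X\to[1,\infty)$, $\xi\in[0,1)$ and $b<\infty$ such that $\langle\mu,\beta\rangle<\infty$, the function $\sum_y\mathcal P_{xay}\mu(y)$ is continuous, and
$$\sum_y\mathcal P_{xay}\mu(y)\le\xi\mu(x),\qquad |c(x,a)|\le b\mu(x),\qquad |d^k(x,a)|\le b\mu(x)$$
for all $(x,a)\in\mathcal K$ and all $k$.

These conditions follow from the corresponding ones in [1, Definitions 3.2 and 4.1]. The main theorem concerns two cases:

- **(T)** the MDP is transient and $c,d^1,\dots,d^K\ge0$;
- **(C)** the MDP is contracting.

## 4 Occupation measure

The occupation measure of a policy $u$ is $f(u)=\sum_{t\ge1}p^u_t$. Define
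$$\mathbf Q=\{\rho\ge0:\ \bar\rho(x)<\infty\text{ for all }x,\ \ \bar\rho=\beta+\rho\mathcal P\},$$
and, in case (C), $\mathbf Q^\mu=\{\rho\in\mathbf Q:\langle\mu,\bar\rho\rangle<\infty\}$. When $\bar\rho$ is finite at every state, let $w(\rho)$ be the stationary policy that uses $\rho(x,\cdot)/\bar\rho(x)$ at $x$, chosen arbitrarily where $\bar\rho(x)=0$.

A class of policies is *complete* if it achieves every occupation measure. It is *weakly complete* if, for every policy $u$, it contains some $u'$ with $f(u')\le f(u)$.

**Lemma 4.1** *(Flow equations)*
*In a transient MDP, $f(u)\in\mathbf Q$ for every policy $u$, and $f(w(\rho))\le\rho$ for every $\rho\in\mathbf Q$.*

**Proof:** Summing (1) over $t$ gives the first claim. For the second, put $w=w(\rho)$. Then $\bar\rho=\beta+\bar\rho P(w)$. Iterating and dropping the nonnegative remainder, we get
$$\bar\rho\ge\sum_{t\ge0}\beta P(w)^t=\overline{f(w)}.$$
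Now multiply the $x$th entry of each side by the measure $w_x$. ■

**Lemma 4.2** *(A cost with constant total)*
*In case (C), put $h(x,a)=\mu(x)-\sum_y\mathcal P_{xay}\mu(y)$, a continuous function with $(1-\xi)\mu\le h\le\mu$. Then:*

*(i) The MDP is absorbing, and $f(u)\in\mathbf Q^\mu$ for every policy $u$.*

*(ii) $\langle h,\rho\rangle=\langle\mu,\beta\rangle$ for every $\rho\in\mathbf Q^\mu$.*

*(iii) If $\rho,\rho'\in\mathbf Q^\mu$ and $\rho'\le\rho$, then $\rho'=\rho$.*

**Proof:** By (1), $\langle\mu,\bar p^u_t\rangle\le\xi^{t-1}\langle\mu,\beta\rangle$. Summing over $t$ and using $\mu\ge1$ and Lemma 4.1 gives (i). For (ii), multiply $\bar\rho=\beta+\rho\mathcal P$ by $\mu$ and sum over the states; all the sums are finite. Part (iii) follows because $h>0$ and $\langle h,\rho-\rho'\rangle=0$. ■

Tonelli's theorem in case (T), and Fubini's theorem with Lemma 4.2(i) in case (C), give
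$$C(u)=\langle c,f(u)\rangle,\qquad D^k(u)=\langle d^k,f(u)\rangle. \tag{2}$$

## 5 Costs as ratios of determinants

Choose nonempty finite sets $S_n$ increasing to $\mathbf X$. For $w\in U_S$, let
$$P_n(w)=\Big(1-\frac1n\Big)\big(P_{xy}(w)\big)_{x,y\in S_n},\qquad \Delta_n(w)=\det\big(I-P_n(w)\big).$$
The row sums of $P_n(w)$ are less than 1, so $I-sP_n(w)$ is invertible for $0\le s\le1$. Its determinant equals 1 at $s=0$ and never vanishes. Hence $\Delta_n(w)>0$.

Given a continuous $r\ge0$ on $\mathcal K$, put
$$R(w)=\langle r,f(w)\rangle,\qquad R_n(w)=\beta\big(I-P_n(w)\big)^{-1}r(w).$$
In $R_n$ and in (3) below, the vectors $\beta$ and $r(w)$ are restricted to $S_n$. The formula for a block determinant gives
$$\Delta_n(w)\,R_n(w)=\det\begin{pmatrix}I-P_n(w)&r(w)\\-\beta&0\end{pmatrix}. \tag{3}$$

**Lemma 5.1** *(Lower semicontinuity)*
*Each $R_n$ is continuous on $U_S$, and $R_n\uparrow R$ pointwise. In particular, $R$ is lower semicontinuous.*

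**Proof:** Continuity follows from (3). Expanding the inverse as a geometric series,
$$R_n(w)=\sum_{t\ge0}\Big(1-\frac1n\Big)^t\sum_{x_0,\dots,x_t\in S_n}\beta(x_0)P_{x_0x_1}(w)\cdots P_{x_{t-1}x_t}(w)\,r_{x_t}(w).$$
By monotone convergence this increases to $\sum_{t\ge0}\beta P(w)^tr(w)=R(w)$. ■

**Lemma 5.2** *(Mixing deterministic policies)*
*In a transient MDP, for every $w\in U_S$ there is $\hat q\in\mathcal U$ with $f(\hat q)\le f(w)$.*

**Proof:** Draw $g\in U_D$ from the product measure $\pi=\bigotimes_xw_x$. Consider the matrix $I-P_n(g)$, or the matrix in (3) evaluated at $g$. Its row $x$ depends only on $g(x)$, and the last row in (3) is constant. So the rows are independent, and their means are the corresponding rows for $w$. Each term of a determinant takes one entry from each row, and therefore
$$\int\Delta_n\,d\pi=\Delta_n(w),\qquad \int\Delta_nR_n\,d\pi=\Delta_n(w)R_n(w).$$
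Consequently
$$q_n(dg)=\frac{\Delta_n(g)}{\Delta_n(w)}\,\pi(dg)$$
is a probability measure on $U_D$. It does not depend on $r$, and it satisfies $\int R_n\,dq_n=R_n(w)$.

Since $U_D$ is compact and metrizable, a subsequence of $(q_n)$ converges weakly to a probability measure $q$. For $m\le n$, Lemma 5.1 gives
$$\int R_m\,dq_n\le\int R_n\,dq_n=R_n(w)\le R(w).$$
Let $n\to\infty$ along the subsequence, using the continuity of $R_m$. Then let $m\to\infty$, using monotone convergence. We obtain
$$\langle r,f(\hat q)\rangle=\int R\,dq\le\langle r,f(w)\rangle$$
for every continuous $r\ge0$. Finally, take $r$ supported at a single state $x$. Finite Borel measures on the metric space $\mathsf A(x)$ that are ordered on nonnegative continuous functions are ordered on Borel sets. Thus $f(\hat q)\le f(w)$. ■

## 6 Dominating classes of policies

**Theorem 6.1** *(Dominance and existence of optimal policies)*
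*Assume (T) or (C).*

*(i) Both $U_S$ and $\mathcal U$ are dominating.*

*(ii) In case (C), both classes are complete, and every complete class is dominating.*

*(iii) If **COP** is feasible, it has an optimal policy in $U_S$ and an optimal policy in $\mathcal U$.*

**Proof:** Given a policy $u$, put $w=w(f(u))$. By Lemmas 4.1 and 5.2 there is $\hat q\in\mathcal U$ with
$$f(\hat q)\le f(w)\le f(u). \tag{4}$$
In case (C) the three measures are equal, by Lemma 4.2. Parts (i) and (ii) now follow from (2).

For (iii), we first note that $C$ and the $D^k$ are lower semicontinuous on $U_S$. In case (T) this is Lemma 5.1. In case (C), add $bh/(1-\xi)$ to each immediate cost. The new costs are continuous and nonnegative, and by Lemma 4.2 every total cost changes by the same finite constant. So Lemma 5.1 applies again.

The feasible stationary policies thus form a compact set, which is nonempty by (i). The function $C$ attains its minimum over this set at some $w^*$. By (i), $w^*$ is optimal among all policies, and so is any member of $\mathcal U$ that dominates it. ■

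## 7 Equivalent linear program

Let $\mathbf Q^*=\mathbf Q$ in case (T), and $\mathbf Q^*=\mathbf Q^\mu$ in case (C). Consider

**LP:** minimize $\langle c,\rho\rangle$ over $\rho\in\mathbf Q^*$, subject to $\langle d^k,\rho\rangle\le V_k$, $k=1,\dots,K$.

**Theorem 7.1** *(Equivalence of COP and LP)*
*Assume (T) or (C).*

*(i) **COP** and **LP** have the same value.*

*(ii) For every policy $u$, the measure $f(u)$ belongs to $\mathbf Q^*$ and satisfies (2). Conversely, for every $\rho\in\mathbf Q^*$,*
$$C(w(\rho))\le\langle c,\rho\rangle,\qquad D^k(w(\rho))\le\langle d^k,\rho\rangle\quad(k=1,\dots,K),$$
*with equalities in case (C).*

*(iii) **LP** is feasible if and only if **COP** is. In that case **LP** has an optimal solution, and $w(\rho^*)$ is optimal for **COP** whenever $\rho^*$ is optimal for **LP**.*

**Proof:** By Lemmas 4.1 and 4.2, $f(u)\in\mathbf Q^*$ and $f(w(\rho))\le\rho$, with equality in case (C). Together with (2), this proves (ii).

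Hence $u\mapsto f(u)$ and $\rho\mapsto w(\rho)$ preserve feasibility and do not increase the objective. The two problems are therefore feasible together and have the same value, and both maps preserve optimality. When they are feasible, $f(w^*)$ is an optimal solution of **LP**, where $w^*$ is given by Theorem 6.1(iii). ■

This completes the proof of the main theorem.

## 8 The sets of occupation measures

Let $\mathbf L$ be the set of all occupation measures, and $\mathbf L_G$ the set achieved by a class $G$. Let $\min\mathbf Q$ be the set of minimal elements of $\mathbf Q$ for the order $\le$.

We use the *statewise* topology, in which $\rho_j\to\rho$ means that $\rho_j(x,\cdot)\to\rho(x,\cdot)$ weakly for each $x$. The topology is left unspecified in [1, Theorem 5.2], and the choice matters. For absorbing MDPs, $\mathbf L$ need not be compact in the weak topology generated by all bounded continuous functions on $\mathcal K$ [15, Theorem 1]. We write $\overline{\rm co}$ for the closed convex hull, which is the hull supplied by the Krein–Milman argument in [1].

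**Theorem 8.1** *(Characterization of the sets of occupation measures)*

*(i) In a transient MDP, $U_S$ and $\mathcal U$ are weakly complete, $\mathbf L$ is convex, and*
$$\min\mathbf Q\subset\mathbf L_{U_S}\subset\mathbf L_{U_M}=\mathbf L\subset\mathbf Q .$$

*(ii) In an absorbing MDP, $\mathbf L$ is compact in the statewise topology, and*
$$\mathbf L=\mathbf L_{U_S}=\mathbf L_{\mathcal U}=\overline{\rm co}\,\mathbf L_{U_D}=\min\mathbf Q .$$

*(iii) In a contracting MDP, moreover, $\mathbf L=\mathbf Q^\mu$, and this set is also compact in the weak topology.*

**Proof:** (i) The remark following (1) gives $\mathbf L=\mathbf L_{U_M}$, and mixing two policies gives convexity. The rest follows from Lemma 4.1 and from (4), which uses only transience.

(ii) Call a state *reachable* if some policy visits it with positive probability. We claim that every $\rho\in\mathbf Q$ of finite mass that is carried by reachable states is minimal.

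Let $\rho'\in\mathbf Q$ with $\rho'\le\rho$, and put $\delta=\rho-\rho'$ and $v=w(\delta)$. Then $\bar\delta=\bar\delta P(v)$. Sum this identity over $B=\{x:\bar\delta(x)>0\}$. Since $\delta$ is finite, we get $\sum_{y\in B}P_{xy}(v)=1$ for every $x\in B$. If $B$ were nonempty, a policy that reaches $B$ with positive probability and then switches to $v$ would have infinite expected lifetime. So $\delta=0$, which proves the claim.

In particular $\mathbf L\subset\min\mathbf Q$. By (i) and (4), it follows that $\mathbf L=\mathbf L_{U_S}=\mathbf L_{\mathcal U}=\min\mathbf Q$.

The masses of the measures in $\mathbf L$ are bounded. Otherwise we could mix policies of mass at least $2^j$ with weights $2^{-j}$, $j\ge1$, and obtain infinite mass. Every sequence in $\mathbf L$ therefore has a subsequence $\rho_j$ converging statewise to a finite measure $\rho$ carried by reachable states. Fatou's lemma gives $\bar\rho\ge\beta+\rho\mathcal P$.

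Let $e(x,a)=1-\sum_y\mathcal P_{xay}$, a continuous nonnegative function. Summing the last inequality over the states gives $\langle e,\rho\rangle\ge1$, with equality only if $\rho\in\mathbf Q$. On the other hand, $\langle e,\rho_j\rangle=1$, so Fatou's lemma gives $\langle e,\rho\rangle\le1$. Thus $\rho\in\mathbf Q$, and the claim shows that $\rho\in\min\mathbf Q=\mathbf L$. Since the statewise topology is metrizable on nonnegative measures, $\mathbf L$ is compact.

It follows that $\overline{\rm co}\,\mathbf L_{U_D}\subset\mathbf L$. Conversely, each member of $\mathbf L=\mathbf L_{\mathcal U}$ is an average $\int f(g)\,q(dg)$. No continuous linear functional can strictly separate it from $\mathbf L_{U_D}$, so it lies in $\overline{\rm co}\,\mathbf L_{U_D}$ by the Hahn–Banach theorem.

(iii) Lemmas 4.1 and 4.2 give $\mathbf L\subset\mathbf Q^\mu$, and $\rho=f(w(\rho))$ for $\rho\in\mathbf Q^\mu$. If $r$ is bounded and continuous, adding a multiple of $h$ makes both $r$ and $-r$ nonnegative. By Lemmas 4.2(ii) and 5.1, the map $w\mapsto\langle r,f(w)\rangle$ is then both lower and upper semicontinuous. So $\mathbf L$ is a weakly continuous image of the compact space $U_S$. ■

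In [1, Theorem 5.2(i)], the first inclusion of part (i) is stated as an equality. It can be strict.

**Example 8.1** *(A stationary occupation measure that is not minimal)*
Let $\mathbf X=\{0,1,2,\dots\}$, with initial state 0 and two actions. At state $n$, the action $\downarrow$ leads to $n-1$, and stops the process if $n=0$. The action $\uparrow$ stops the process with probability $\varepsilon_n=4^{-n-2}$, and otherwise leads to $n+1$. A return to $n$ requires surviving an action $\uparrow$ at $n$ or at $n-1$. Its conditional probability is at most $1-\varepsilon_n$ under any policy, so the MDP is transient.

Let $w$ choose $\uparrow$ with probability $2/3$ at every state. The corresponding random walk on $\mathbb Z$, without stopping, avoids $-1$ with probability $1/2$ and visits each $n\ge0$ three times on average. Hence, with probability at least $1/2-3\sum_n\varepsilon_n=1/4$, the controlled process never stops and visits every state. So $f(w)$ gives mass at least $1/12$ to each pair $(n,\downarrow)$.

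The measure $\delta$ with mass $1/12$ at each of these pairs satisfies $\bar\delta=\delta\mathcal P$. Therefore $f(w)-\delta\in\mathbf Q$, and $f(w)$ is not minimal.

The same conclusion holds without stopping. Send the stopped process along an infinite one-way chain of new states, and give $\delta$ mass $1/12$ at each of them as well.
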